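\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}
\title{The Power Method beyond Nonnegative Tensors:\\
Exact Asymptotics for Tame Order-Preserving Homogeneous Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the growth of the iterates of every tame
order-preserving homogeneous self-map $F$ of the open orthant of $\R^n$.
Here, tame means definable with real powers and restricted analytic
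functions, so all semialgebraic maps are tame. We assume no irreducibility,
no convexity and no positive eigenvector. We prove that, along each residue
class of $k$ modulo an integer depending only on $n$, every coordinate of
$F^k(x)$ is asymptotic to
\[
c\,\chi^k\,k^{a_1}(\log k)^{a_2}(\log\log k)^{a_3}\cdots,\qquad c>0,
\]
with at most $n-1$ factors after the exponential one. Neither $\chi$ nor the
real exponents depend on $x$. It follows that the shifted power method for
such a map always converges to a nonnegative eigenvector. This applies to
every real tensor which becomes order-preserving on the orthant after a
diagonal shift, even if it has negative off-diagonal entries. We also show
that every orbit of a tame nonexpansive map for Hilbert's metric on a
polytope has finitely many limit points. Examples show that irrational
exponents and arbitrarily deep iterated logarithms occur, and that real
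analyticity cannot replace tameness.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Nonnegative tensor, power method,
order-preserving map, o-minimal structure, Denjoy--Wolff theorem
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm}
15A69; 47H07; 47H09; 03C64; 65F15
\end{abstract}

\section{Introduction}

The Perron--Frobenius theory of nonnegative tensors, and the power method
which goes with it, have been studied by many authors
\cite{cpz,fgh,hhq,hq,lins23,nqz,yy}. Ng, Qi and Zhou \cite{nqz} proposed the
method. Friedland, Gaubert and Han \cite{fgh} proved its convergence for
weakly primitive tensors. Hu, Huang and Qi \cite{hhq} obtained global
R-linear convergence of a shifted version for weakly irreducible tensors, and
treated a general nonnegative tensor by splitting it into weakly irreducible
blocks. They ended by asking what can be done for tensors which are not
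nonnegative, and how the smallest eigenvalue of such tensors can be found.

The power method makes sense for any order-preserving homogeneous map $F$ of
the open orthant. When $F$ has a positive eigenvector, its behavior is well
understood \cite{ln,lins23}. Without one, the normalized iterates approach
the boundary, and Lins \cite{lins07} showed that they may have a continuum of
limit points. The orders of growth of the coordinates of $F^k(x)$ are known
for matrices \cite{fs} and for maxima of linear maps \cite{z}, where block
decompositions are available. For maps definable in an o-minimal structure,
Bolte, Gaubert and Vigeral \cite{bgv} proved that the exponential growth
rates exist. These rates do not decide whether the power method converges,
since several coordinates may share the largest rate.

In the next section, we describe the class of {\em tame} maps. It contains
all semialgebraic maps, and all maps built from sums, products, real powers,
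maxima and minima.

In Sections 3 and 4, we prove the main result, Theorem \ref{main}. If $F$ is
tame, order-preserving and homogeneous, then for every $x>0$,
\begin{equation}\label{law}
F^k(x)_i=(c_i+o(1))\;\chi_i^k\;k^{a_{1,i}}\,(\log k)^{a_{2,i}}\,
(\log\log k)^{a_{3,i}}\cdots\,\ell_{r-1}(k)^{a_{r,i}},
\end{equation}
where $\ell_j$ is the $j$ times iterated logarithm and $r\le n-1$. The vectors
$\chi,a_1,\ldots,a_r$ depend on $F$ alone. The number $c_i>0$ depends also on
$x$ and on the residue of $k$ modulo a fixed integer. With $r\le n$, the same
holds for all tame maps which are nonexpansive in Thompson's metric. Section
3 constructs the exponents, and Section 4 proves that the remaining factor
converges.

In Section 5, we deduce that the shifted power method converges for every
tame order-preserving homogeneous map. This answers the question of
\cite{hhq} for eigenvalues with nonnegative eigenvectors, in the class of
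tensors which are monotone up to a shift and a sign. No partition is needed.
We also obtain a Denjoy--Wolff theorem for tame maps on polytopes. In Section
6, we show by examples that iterated logarithms and irrational exponents are
needed in (\ref{law}), and that tameness cannot be dropped. Section 7
contains some final remarks.

\medskip

We use the following notation. The closed and open orthants are $\R^n_+$ and
$\R^n_{++}$, the vector of ones is $\one$, and $\|\cdot\|$ is always the
maximum norm. The functions $\exp$, $\log$ and $x\mapsto x^{[d]}$ (the $d$-th
power) act on vectors componentwise. We write $\varphi\asymp\psi$ if
$\varphi/\psi$ lies between two positive constants. For large $t$, put
\[
\ell_0(t):=t,\qquad \ell_{j+1}:=\log\ell_j,\qquad
\eps_j:=\ell_j'=\frac1{\ell_0\cdots\ell_{j-1}}\quad(\eps_0=1).
\]
For a real tensor $T$ of order $m\ge2$ and dimension $n$, let
\[
(Tx^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^nT_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
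\]
If $Tx^{m-1}=\lambda x^{[m-1]}$ for a complex vector $x\ne0$, then $\lambda$
is an eigenvalue of $T$. It is an {\em $H^+$-eigenvalue} if $x$ can be taken
in $\R^n_+$. The largest modulus of an eigenvalue is $\rho(T)$, and $E$ is
the identity tensor. Whenever $Tx^{m-1}\ge0$, we put
$F_T(x):=(Tx^{m-1})^{[1/(m-1)]}$. The power method for $T$ iterates $F_T$ and
normalizes. Our problem is therefore the following: {\em with no
irreducibility at hand, how does each coordinate of $F^k(x)$ behave as
$k\to\infty$}?

\section{Tame nonexpansive maps}

In this section, we define the maps to be studied, collect the known results
which we use, and prove a lemma on the size of tame functions.

\begin{Definition}
Let $F:\R^n_{++}\to\R^n_{++}$, and put $f:=\log\circ F\circ\exp$.
\begin{itemize}
\item $F$ is {\em order-preserving} if $x\le y$ implies $F(x)\le F(y)$, and
{\em homogeneous} if $F(\lambda x)=\lambda F(x)$ for all $\lambda>0$.
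\item $F$ is {\em Thompson nonexpansive} if $f$ is nonexpansive, i.e.,
$\|f(u)-f(\tilde u)\|\le\|u-\tilde u\|$ for all $u,\tilde u\in\R^n$.
\end{itemize}
\end{Definition}

Every order-preserving homogeneous map is Thompson nonexpansive
\cite[Lemma 2.1.7]{ln}.

\begin{Definition}
A set is {\em tame} if it is defined by a first-order formula over $\R$ which
uses $+,\times,<$, real constants, the power functions $x\mapsto x^a$
$(x>0,\ a\in\R)$, and restrictions of real analytic functions to compact
boxes. It is {\em definable} if the unrestricted function $\exp$ is allowed
as well. A map is tame, or definable, if its graph is.
\end{Definition}

These are the definable sets of the structures $\R_{\rm an}^{\R}$ and
$\R_{\rm an,exp}$, respectively. Both classes of maps are closed under
composition, infima over parameters, limits, and taking the unique solution
of an equation. When we choose a minimizer over a compact set, we take the
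lexicographically least one, so that the choice is definable.

\begin{Example}\label{class}\rm
A nonnegative tensor $T$ is {\em strictly nonnegative} \cite{hhq} if
$Tx^{m-1}>0$ for all $x>0$. Then $F_T$ is tame, order-preserving and
homogeneous. These three properties are preserved by compositions, positive
linear combinations, componentwise maxima and minima, weighted power means
with any real exponent, and the operation
\[
F^\sharp(x):=F(x^{[-1]})^{[-1]}.
\]
Thus the class contains the maps built from means by Nussbaum \cite{n89}, and
Sinkhorn's matrix scaling iteration, which is $F_S^\sharp\circ F_T$ for two
matrices $S$ and $T$. It also contains $\exp\circ f\circ\log$ when $f$ is the
dynamic programming operator of a finite turn-based stochastic game, with or
without entropy regularization.
\end{Example}

\begin{Theorem}\label{known}
The following results are known.
\begin{itemize}
\item[(i)] (van den Dries and Miller \cite{dm}) A definable real function on
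a half-line $[t_0,\infty)$ is monotone for large $t$.
\item[(ii)] (Miller \cite{mi}) For a tame function
$\varphi:Y\times[1,\infty)\to\R$, there is a finite set $Q\subset\R$ with the
following property. For each $y\in Y$, either $\varphi(y,s)=0$ for all large
$s$, or $\varphi(y,s)/s^q$ has a finite nonzero limit as $s\to\infty$ for
some $q\in Q$.
\item[(iii)] (Weller, Sine, Nussbaum; see \cite{n90} and
\cite[Chapter 4]{ln}) There is a positive integer $P=P(n)$ with the following
property. If $C\subseteq\R^n$ is closed, $h:C\to C$ is nonexpansive and the
orbit of $y$ is bounded, then $h^{Pk}(y)$ converges as $k\to\infty$.
\item[(iv)] (Jiang \cite{j}; see \cite[Theorem 3.2]{lins23}) Let
$G:\R^n_{++}\to\R^n_{++}$ be order-preserving and homogeneous, with a fixed
point. If $x\le y$ and $x_i<y_i$ always imply $G(x)_i<G(y)_i$, then every
orbit of $G$ converges to a fixed point in $\R^n_{++}$.
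\item[(v)] (Burbanks, Nussbaum and Sparrow \cite{bns}) An order-preserving
homogeneous self-map of $\R^n_{++}$ has a continuous, order-preserving and
homogeneous extension to $\R^n_+$.
\end{itemize}
\end{Theorem}

By (i), every bounded definable curve $y(t)$ satisfies
\begin{equation}\label{bv}
\lim_{t\to\infty}y(t)\ \mbox{exists},\qquad\sum_k\|y(k+1)-y(k)\|<\infty.
\end{equation}

We need a version of (ii) for several variables of very different sizes. For
$N\ge2$, let
\[
W_N:=\{s=(s_0,\ldots,s_j)\;|\;s_j\ge N,\ \ s_i\ge s_{i+1}^N\ \mbox{for}\ i<j\}.
\]
The number of variables will be clear from the context. Write
$s^q:=s_0^{q_0}\cdots s_j^{q_j}$. If $q_i$ is the first nonzero entry of $q$,
then, for large $N$,
\begin{equation}\label{lead}
s^q\ \mbox{lies between}\ s_i^{q_i/2}\ \mbox{and}\ s_i^{3q_i/2}\ \mbox{on}\ W_N.
\end{equation}

\begin{Lemma}\label{mono}
Suppose that $\varphi:Y\times[1,\infty)^{j+1}\to\R_+$ is tame. Then there is a
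finite set $Q\subset\R^{j+1}$ such that, for each $y\in Y$, there is an $N$
for which either $\varphi(y,\cdot)=0$ on $W_N$, or $\varphi(y,s)\asymp s^q$ on
$W_N$ for some $q\in Q$. The constants may depend on $y$.
\end{Lemma}

\pf The case $j=0$ follows from Theorem \ref{known}(ii). Let $j\ge1$, write
$s=(s_0,s')$, and apply Theorem \ref{known}(ii) in the variable $s_0$, with
parameters $(y,s')$. The parameters fall into finitely many tame sets. On one
of them, $\varphi=0$ for $s_0>\theta(y,s')$. On each of the others, there is a
fixed exponent $q_0$ with
\[
\tfrac12c(y,s')s_0^{q_0}\le\varphi(y,s)\le2c(y,s')s_0^{q_0}
\qquad\mbox{for }s_0>\theta(y,s').
\]
Here $c>0$ is the limit in (ii), taken to be $1$ on the first set, and
$\theta$ is the infimum of the valid thresholds in $[1,\infty)$. Both
functions are tame.

Apply the induction hypothesis to $c$, to $\theta$, and to the indicator
functions of these sets. Fix $y$. For large $N$, each indicator is
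identically $0$ or identically $1$ for $s'\in W_N$, so only one of the sets is
involved. Moreover, $c(y,s')\asymp(s')^{q'}$ with $q'$ in a finite set which
does not depend on $y$. Since $s_1\ge2$ is the largest entry of $s'$, we also
have $\theta(y,s')<s_1^{N'}$ for some $N'\ge N$. Hence $s_0>\theta(y,s')$ for
all $s\in W_{N'}$, and the lemma follows. \ep

\section{Construction of the exponents}

In this section, $F$ is tame and Thompson nonexpansive, and
$f=\log\circ F\circ\exp$. We construct a curve $\sum_ia_i\ell_i(t)$ which,
after a bounded correction, is an orbit of $f$ up to summable errors. The
vector $a_0$ comes from a discounted fixed point equation, an idea which is
taken from \cite{bk,k,bgv}. Each later vector comes from a new equation of
this kind, with a smaller discount.

\begin{Lemma}\label{res}
Let $h:\R^n\to\R^n$ be nonexpansive, and put $B(u):=h(u)-u$. Then
\begin{equation}\label{diss}
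\|\tilde u-u\|\le\|\tilde u-u-\lambda(B(\tilde u)-B(u))\|
\qquad\mbox{for all }u,\tilde u\mbox{ and }\lambda>0.
\end{equation}
For $V,D\in\R^n$ and $\eta>0$, the equation $B(u)=D+\eta(u-V)$ has a unique
solution $u$, and for every $\tilde u$,
\begin{equation}\label{resb}
\|u-V\|\le2\|\tilde u-V\|+\eta^{-1}\|B(\tilde u)-D\|.
\end{equation}
\end{Lemma}

\pf The right side of (\ref{diss}) is at least
$(1+\lambda)\|\tilde u-u\|-\lambda\|h(\tilde u)-h(u)\|$, which gives
(\ref{diss}). The equation says that $u$ is the fixed point of the
contraction $u\mapsto(h(u)-D+\eta V)/(1+\eta)$. With $\lambda=1/\eta$,
(\ref{diss}) becomes
$\|\tilde u-u\|\le\|\tilde u-V-\eta^{-1}(B(\tilde u)-D)\|$, and (\ref{resb})
follows. \ep

From now on, $B(u):=f(u)-u$. For a list $A=(a_0,\ldots,a_j)$ of vectors in
$\R^n$, $s\in[1,\infty)^{j+1}$ and $M\ge1$, define
\[
V_A(s):=\sum_{i=0}^ja_i\log s_i,\qquad
D_A(s):=a_0+\sum_{i=1}^j\frac{a_i}{s_1\cdots s_i},
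\]
\[
\varphi_A(s,M):=s_1\cdots s_j\cdot
\min\Big\{1,\ \min_{\|u-V_A(s)\|\le\log M}\|B(u)-D_A(s)\|\Big\}.
\]
The function $\varphi_A$ is tame. Indeed, $\exp V_A$ consists of products of
powers, and $\exp D_A$ is tame because $D_A$ is bounded. So, in the variable
$x=\exp u$, both the constraint and the function $\exp\|B(u)-D_A(s)\|$ are
tame. Because of the truncation at $1$, the logarithm is needed only on
$[1,e]$. The truncation has no effect whenever the truncated minimum is less
than $1$.

Put $s(t):=(e^{\ell_0(t)},\ldots,e^{\ell_j(t)})$. For every $N$, this point
lies in $W_N$ when $t$ is large. We have $1/(s_1\cdots s_i)=\eps_i$ at
$s=s(t)$, so that
\[
v_A(t):=V_A(s(t))=\sum_{i=0}^ja_i\ell_i(t),\qquad D_A(s(t))=v_A'(t).
\]

\begin{Definition}
The list $A=(a_0,\ldots,a_j)$ is {\em admissible} if there is a function
$u(t)$ such that, as $t\to\infty$,
\[
u(t)=v_A(t)+o(\ell_j),\qquad B(u(t))=v_A'(t)+o(\eps_j).
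\]
It is {\em complete} if $\varphi_A(s(t),M)=O(e^{-c\ell_j(t)})$ for some
constants $M\ge1$ and $c>0$.
\end{Definition}

\begin{Lemma}\label{dich}
Suppose that $A$ is admissible.
\begin{itemize}
\item[(i)] There are $M$ and $N$ such that $\varphi_A(s,M)\le1$ for all
$s\in W_N$.
\item[(ii)] If $A$ is not complete, then there are $\gamma>0$ and $N$ such
that $\varphi_A(s,M)\asymp M^{-\gamma}$ for $(s,M)\in W_N$.
\end{itemize}
\end{Lemma}

\pf Apply Lemma \ref{mono} in the $j+2$ variables $(s_0,\ldots,s_j,M)$. If
$\varphi_A=0$ on some $W_N$, then taking $M=N$ shows that $A$ is complete and
that (i) holds. Otherwise, $\varphi_A\asymp s^qM^{q'}$ on some $W_N$. With
$u(t)$ as in the definition, let
\[
M(t):=\exp\big(\|u(t)-v_A(t)\|+\sqrt{\ell_j(t)}\big).
\]
Then $M(t)\to\infty$ and $\log M(t)=o(\ell_j)$. So $(s(t),M(t))$ eventually
lies in every $W_{N'}$, and $\varphi_A(s(t),M(t))\to0$ by admissibility. By
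(\ref{lead}), the vector $(q,q')$ is nonzero and its first nonzero entry is
negative.

If $q\ne0$, fix $M=N$. By (\ref{lead}), there is a $c>0$ such that
$\varphi_A(s,M)=O(s_j^{-c})$ for $s\in W_{N'}$ with $N'$ large. Hence $A$ is
complete and (i) holds. If $q=0$, then $\varphi_A\asymp M^{-\gamma}$ with
$\gamma=-q'>0$, and (i) follows by fixing a large $M$. \ep

\begin{Lemma}\label{ext}
There is an admissible list $(a_0)$. If $A=(a_0,\ldots,a_j)$ is admissible but
not complete, then $(a_0,\ldots,a_j,a_{j+1})$ is admissible for some
$a_{j+1}\ne0$.
\end{Lemma}

\pf Let $u(t)$ solve $B(u)=u/t$. This curve is definable, and
$\|u(t)\|\le t\|B(0)\|$ by (\ref{resb}). By (\ref{bv}), $a_0:=\lim u(t)/t$
exists, and $(a_0)$ is admissible.

Now let $A$ be admissible but not complete. In Lemma \ref{dich}(ii), take
$s=s(t)$ and $M=\ell_j(t)^{1/\gamma}$. This gives $\tilde u(t)$ with
\[
\|\tilde u-v_A\|=O(\ell_{j+1}),\qquad
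\|B(\tilde u)-v_A'\|=O(\eps_j/\ell_j)=O(\eps_{j+1}).
\]
Let $u(t)$ be the solution of
\begin{equation}\label{disc}
B(u)=v_A'(t)+\frac{\eps_{j+1}(t)}{\ell_{j+1}(t)}\,\big(u-v_A(t)\big).
\end{equation}
By (\ref{resb}), the definable curve $(u-v_A)/\ell_{j+1}$ is bounded. Call its
limit $a_{j+1}$. By (\ref{disc}),
$B(u)=v_A'+a_{j+1}\eps_{j+1}+o(\eps_{j+1})$. So the extended list is
admissible.

Suppose that $a_{j+1}=0$. Then Lemma \ref{dich}(i), applied to the extended
list, gives an $M$ with $\varphi_A(s(t),M)\le1/\ell_j(t)$ for large $t$. The
same bound holds for every larger $M$. This contradicts
$\varphi_A\asymp M^{-\gamma}$ on $W_N$. \ep

The next lemma makes the construction stop. Its proof uses the fact that, in
Lemma \ref{dich}(i), the variables $s_i$ can be moved independently.

\begin{Lemma}\label{indep}
Suppose that $A=(a_0,\ldots,a_j)$ is admissible and $j\ge1$. Let $w\in\R^n$
satisfy $B(u+Lw)=B(u)$ for all $u\in\R^n$ and $L\in\R$. If $a:=a_j+w$ lies in
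the span of $a_1,\ldots,a_{j-1}$, then $a=0$.
\end{Lemma}

\pf Write $a=\sum_{i=1}^{j-1}c_ia_i$. Take $M$ and $N$ from Lemma
\ref{dich}(i), and fix $L>0$. Let $s=s(t)$, and define $\tilde s$ by
$\tilde s_0=s_0$ and
\[
\frac1{\tilde s_1\cdots\tilde s_i}=\eps_i+Lc_i\eps_j\quad(1\le i<j),\qquad
\frac1{\tilde s_1\cdots\tilde s_j}=e^{-L}\eps_j.
\]
Since $\eps_j/\eps_i\to0$ for $i<j$, we have $\tilde s_i/s_i\to1$ for $i<j$,
and $\tilde s_j/s_j\to e^L$. Thus $s,\tilde s\in W_N$ for large $t$, and
\[
V_A(\tilde s)-V_A(s)=La_j+o(1),\qquad
D_A(\tilde s)-D_A(s)=\eps_j\big(La+(e^{-L}-1)a_j\big).
\]
Let $u$ and $\hat u$ be the minimizers in $\varphi_A(s,M)$ and
$\varphi_A(\tilde s,M)$. Both minimum values are at most $\eps_j$. With
$\tilde u:=\hat u+Lw$, we obtain
\[
\|\tilde u-u-La\|\le2\log M+o(1),\qquad
\big\|\eps_j^{-1}(B(\tilde u)-B(u))-La\big\|\le\|a_j\|+2.
\]
Apply (\ref{diss}) with $\lambda=1/\eps_j$ and let $t\to\infty$. It gives
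$L\|a\|\le4\log M+\|a_j\|+2$. As $M$ does not depend on $L$, we get $a=0$. \ep

\begin{Theorem}\label{compl}
Suppose that $F$ is tame and Thompson nonexpansive. Then there is a complete
list $(a_0,\ldots,a_r)$ in which $a_1,\ldots,a_r$ are linearly independent. If
$F$ is also homogeneous, then $\one,a_1,\ldots,a_r$ are linearly independent.
\end{Theorem}

\pf Start from $(a_0)$ and apply Lemma \ref{ext} as long as the list is not
complete. Each new vector is nonzero. By Lemma \ref{indep} with $w=0$, the
vectors $a_1,a_2,\ldots$ remain linearly independent. So we reach a complete
list after $r\le n$ steps.

Since $e^{-c\ell_r}=o(1/\ell_r)$, completeness implies that
$(a_0,\ldots,a_r,0)$ is admissible. If $F$ is homogeneous, then Lemma
\ref{indep} applies to this list with $w=\one$. Hence $\one$ is not in the
span of $a_1,\ldots,a_r$. \ep

\section{Convergence of the rescaled iterates}

In this section, we finish the proof of (\ref{law}). Let $F$ be tame and
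Thompson nonexpansive, let $A=(a_0,\ldots,a_r)$ be given by Theorem
\ref{compl}, and write $v:=v_A$. Fix $x\in\R^n_{++}$. For large $k$ and $t$,
put
\[
z_k:=\log F^k(x)-v(k),\qquad g_t(z):=f(v(t)+z)-v(t)-v'(t).
\]
Each $g_t$ is nonexpansive. Since $v''(t)=O(t^{-2})$, we have, uniformly in
$z$,
\begin{equation}\label{step}
f(v(t)+z)=v(t+1)+g_t(z)+O(t^{-2}).
\end{equation}

\begin{Lemma}\label{bdd}
The sequence $\{z_k\}$ is bounded. As $t\to\infty$, the maps $g_t$ converge,
uniformly on bounded sets, to a nonexpansive map $g_\infty$ which has a fixed
point.
\end{Lemma}

\pf By completeness, there is a bounded definable curve $y(t)$ with
$\|g_t(y(t))-y(t)\|=O(\eps_re^{-c\ell_r})$. The function $\eps_re^{-c\ell_r}$
is decreasing and is the derivative of $-e^{-c\ell_r}/c$, so it is summable.
By (\ref{step}),
\begin{align*}
\|z_{k+1}-y(k+1)\|\le{}&\|z_k-y(k)\|+\|g_k(y(k))-y(k)\|\\
&+\|y(k+1)-y(k)\|+O(k^{-2}).
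\end{align*}
Together with (\ref{bv}), this shows that $\{z_k\}$ is bounded.

For each $z$, the definable curve $g_t(z)$ stays within $\|z-y(t)\|$ of
$g_t(y(t))$. It is therefore bounded, and it converges. The convergence is
uniform on bounded sets, since all the maps are nonexpansive. Finally,
$\lim y(t)$ is a fixed point of $g_\infty$. \ep

\begin{Lemma}\label{rec}
Suppose that $\Omega\subset\R^n$ is compact, $h:\Omega\to\Omega$ is
nonexpansive and onto, and every orbit of $h$ converges. Then $h$ is the
identity.
\end{Lemma}

\pf Given $y\in\Omega$, choose $y_N\in\Omega$ with $h^N(y_N)=y$, and let $y'$
be a cluster point of $\{y_N\}$. We have $\|y-h^N(y')\|\le\|y_N-y'\|$. So $y$
is the limit of the orbit of $y'$, and hence is a fixed point. \ep

The map $g_\infty$ does not see motions whose speed tends to zero, although
such motions might keep $z_k$ from converging. To follow them, we change the
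time scale and compare $z_k$ with a flow, as in the method of asymptotic
pseudotrajectories \cite{bh}. For $z,b\in\R^n$, put
\[
[z,b]_\lambda:=\frac{\|z+\lambda b\|-\|z\|}{\lambda},\qquad
[z,b]:=\lim_{\lambda\downarrow0}\,[z,b]_\lambda .
\]
Note that $|[z,b]_\lambda|\le\|b\|$.

\begin{Theorem}\label{clb}
(Crandall and Liggett \cite{cl}, B\'enilan \cite{be}; see
\cite[Chapter 4]{ba}) Let $\Gamma\subseteq\R^n\times\R^n$, and let $C$ be the
closure of $\{y\;|\;(y,b)\in\Gamma\mbox{ for some }b\}$. Suppose that, for
every $\lambda>0$,
\begin{itemize}
\item[(a)] $\|\tilde y-y\|\le\|\tilde y-y-\lambda(\tilde b-b)\|$ for all
$(y,b),(\tilde y,\tilde b)\in\Gamma$;
\item[(b)] $\{y-\lambda b\;|\;(y,b)\in\Gamma\}=\R^n$.
\end{itemize}
Then there is a semigroup $\{U(\sigma)\}_{\sigma\ge0}$ of nonexpansive
self-maps of $C$ such that, for $y_0\in C$, $\zeta(\sigma)=U(\sigma)y_0$ is the
only continuous curve with $\zeta(0)=y_0$ and
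\begin{equation}\label{int}
\|\zeta(\sigma')-y\|\le\|\zeta(\sigma)-y\|+
\int_\sigma^{\sigma'}[\zeta(\theta)-y,b]\,d\theta
\end{equation}
for all $(y,b)\in\Gamma$ and $0\le\sigma\le\sigma'$.
\end{Theorem}

\begin{Proposition}\label{conv}
Let $p$ be a positive integer such that every orbit of $g_\infty^p$ converges.
Then $\{z_k\}$ converges along each residue class modulo $p$.
\end{Proposition}

\pf Let $K$ consist of the large integers in one residue class, and let
$\Omega$ be the set of cluster points of $\{z_k\}_{k\in K}$. By Lemma
\ref{bdd}, $\Omega$ is nonempty and compact. Put
\[
h_t(z):=f^p(v(t)+z)-v(t)-pv'(t).
\]
These maps are nonexpansive. By (\ref{step}) and $v''=O(t^{-2})$, they
converge to $g_\infty^p$ uniformly on bounded sets, and
\begin{equation}\label{pstep}
z_{k+p}=h_k(z_k)+O(k^{-2}).
\end{equation}

We first select the fastest speed which is present on $\Omega$. For
$y\in\R^n$ and $\eta>0$, let
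\[
\psi_{y,\eta}(t):=\min\Big\{1,\ \min_{\|z-y\|\le\eta}\|h_t(z)-z\|\Big\}.
\]
For the same reasons as for $\varphi_A$, this is a tame function of
$(\exp y,e^\eta,s)$, evaluated at $s=s(t)$. By Lemma \ref{mono}, for large
$t$, each $\psi_{y,\eta}$ either vanishes or has the order of $s(t)^q$, where
$q$ belongs to a {\em finite} set which is independent of $y$ and $\eta$. The
functions $s(t)^q$ are totally ordered by growth. Let $\omega(t)$ be the
largest one which occurs for some $y\in\Omega$ and $\eta>0$, and let
$\omega=0$ if none occurs. Since $\psi_{y,\eta}\le1$, either $\omega=1$ or
$\omega(t)\to0$. This choice has two consequences.
\begin{itemize}
\item[($\star$)] If $\omega(t)\to0$, then for all $y\in\Omega$ and $\eta>0$
there is a definable curve $y(t)$ with $\|y(t)-y\|\le\eta$ and
$h_t(y(t))-y(t)=O(\omega(t))$.
\item[($\star\star$)] If $\omega\ne0$, then there are $y^*\in\Omega$ and
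$\eta^*,c>0$ such that $\|h_t(z)-z\|\ge c\,\omega(t)$ for all large $t$ and
all $z$ with $\|z-y^*\|\le\eta^*$.
\end{itemize}
We prove convergence in the first of the following three cases, and show that
the other two cannot occur.

\medskip\noindent{\bf (I)} {\em Suppose that $\sum_{k\in K}\omega(k)<\infty$.}
Take $y\in\Omega$, $\eta>0$ and the curve in ($\star$). By (\ref{bv}) and
(\ref{pstep}), $\|z_{k+p}-y(k+p)\|$ exceeds $\|z_k-y(k)\|$ by at most a
summable term. So $\|z_k-y(k)\|$ has a limit along $K$. The limit is at most
$\eta$, because $y$ is a cluster point. Hence
$\limsup_{k\in K}\|z_k-y\|\le2\eta$ for every $\eta>0$, and $z_k\to y$ along
$K$.

\medskip\noindent{\bf (II)} {\em Suppose that $\omega=1$.} By (\ref{pstep}),
$g_\infty^p$ maps $\Omega$ onto $\Omega$. By Lemma \ref{rec}, it fixes $y^*$.
This contradicts ($\star\star$).

\medskip\noindent{\bf (III)} {\em Suppose that $\omega(t)\to0$ and
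$\sum_{k\in K}\omega(k)=\infty$.} Let $\Gamma$ be the set of pairs $(y,b)$ for
which there is a definable curve $y(t)\to y$ with
\[
b(t):=\frac{h_t(y(t))-y(t)}{\omega(t)}\longrightarrow b .
\]
Let $C$ be as in Theorem \ref{clb}. By ($\star$) and (\ref{bv}), we have
$\Omega\subseteq C$. Condition (a) follows from (\ref{diss}) for $h_t$, with
$\lambda/\omega(t)$ in place of $\lambda$. To check (b), take $w\in\R^n$ and
let $y(t)$ solve
\[
h_t(y)-y=\frac{\omega(t)}{\lambda}(y-w).
\]
This curve is definable. It is bounded, by (\ref{resb}) with any curve from
($\star$) as $\tilde u$. Its limit $y$ satisfies
$(y,(y-w)/\lambda)\in\Gamma$, which proves (b). So Theorem \ref{clb} provides a
semigroup $U$ on $C$.

For $k\in K$, let $\sigma_k:=\sum_{i\in K,\,i<k}\omega(i)$, and put
$Z(\sigma):=z_{k+p}$ for $\sigma\in(\sigma_k,\sigma_{k+p}]$. Then $Z$ is defined
on $(0,\infty)$, and $\Omega$ is its set of cluster points at infinity. We
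claim that
\begin{equation}\label{apt}
\tau_\nu\to\infty,\ \ Z(\tau_\nu)\to y_0\quad\Longrightarrow\quad
Z(\tau_\nu+\sigma)\to U(\sigma)y_0\ \ \mbox{for all }\sigma\ge0.
\end{equation}
Take $(y,b)\in\Gamma$, with its curves $y(t)$ and $b(t)$. By (\ref{pstep}),
\[
\|z_{k+p}-y(k)-\omega(k)b(k)\|\le\|z_k-y(k)\|+O(k^{-2}).
\]
Convexity of the norm gives $\|z\|\le\|z-\omega b\|+\omega[z,b]_\lambda$ for
all $z,b$ and all $\omega,\lambda>0$. Using (\ref{bv}), we get
\[
\|z_{k+p}-y(k+p)\|\le\|z_k-y(k)\|+\omega(k)\,[z_{k+p}-y(k),b(k)]_\lambda+\delta_k,
\]
where $\delta_k\ge0$ is summable. Fix $\lambda>0$ and add up these
inequalities. The bracket $[\cdot,\cdot]_\lambda$ is Lipschitz, and
$y(k)\to y$, $b(k)\to b$, $\omega(k)\to0$. Therefore, as $\tau\to\infty$,
\begin{equation}\label{appr}
\|Z(\tau+\sigma')-y\|\le\|Z(\tau+\sigma)-y\|+
\int_\sigma^{\sigma'}[Z(\tau+\theta)-y,b]_\lambda\,d\theta+o(1),
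\end{equation}
uniformly for $0\le\sigma\le\sigma'$ in a bounded interval.

Given $\eta>0$, choose finitely many pairs $(y,b)\in\Gamma$ such that every
point of $\Omega$ is within $\eta$ of one of the points $y$. Let $\beta_\eta$
be the largest of the corresponding norms $\|b\|$. For large $\tau$, every
$Z(\tau+\sigma)$ is within $2\eta$ of one of these points. So (\ref{appr})
gives
\[
\|Z(\tau+\sigma')-Z(\tau+\sigma)\|\le4\eta+\beta_\eta(\sigma'-\sigma)+o(1).
\]
Thus the uniformly bounded functions $Z(\tau_\nu+\cdot)$ are asymptotically
equicontinuous. By the Arzel\`a--Ascoli argument, every subsequence has a
further subsequence which converges locally uniformly to a continuous curve
$\zeta$ with $\zeta(0)=y_0$. Passing to the limit in (\ref{appr}), and then
letting $\lambda\downarrow0$, we see that $\zeta$ satisfies (\ref{int}). Hence
$\zeta=U(\cdot)y_0$, and (\ref{apt}) is proved.

By (\ref{apt}), $U(\sigma)$ maps $\Omega$ into $\Omega$. It maps $\Omega$ onto
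$\Omega$: if $Z(\tau_\nu)\to y$, then any cluster point of
$Z(\tau_\nu-\sigma)$ is mapped to $y$. Since $U(\sigma)=U(\sigma/P)^P$, Theorem
\ref{known}(iii) shows that its orbits in $\Omega$ converge. By Lemma
\ref{rec}, $U(\sigma)y^*=y^*$ for every $\sigma$.

By (b), there is a pair $(y,b)\in\Gamma$ with $y-b=y^*$. For the constant
curve $\zeta=y^*$, (\ref{int}) gives $0\le[-b,b]=-\|b\|$. So
$(y^*,0)\in\Gamma$, i.e., there is a curve $y(t)\to y^*$ with
$h_t(y(t))-y(t)=o(\omega(t))$. This contradicts ($\star\star$). \ep

We can now state the main theorem.

\begin{Theorem}\label{main}
Suppose that $F:\R^n_{++}\to\R^n_{++}$ is tame and Thompson nonexpansive. Then
there are $\chi\in\R^n_{++}$, an integer $0\le r\le n$ and linearly independent
vectors $a_1,\ldots,a_r\in\R^n$ such that the following results hold.
\begin{itemize}
\item[(i)] For every $x\in\R^n_{++}$ and every $i$, the quotient
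\begin{equation}\label{quot}
\frac{F^k(x)_i}{\chi_i^k\,\ell_0(k)^{a_{1,i}}\ell_1(k)^{a_{2,i}}\cdots
\ell_{r-1}(k)^{a_{r,i}}}
\end{equation}
has a finite positive limit along each residue class of $k$ modulo $P(n)$.
\item[(ii)] If $F$ is homogeneous, then $r\le n-1$.
\item[(iii)] If $F$ is homogeneous and
\begin{equation}\label{shift}
x\mapsto F(x)^{[d]}-\gamma x^{[d]}\ \mbox{ is order-preserving for some }d,\gamma>0,
\end{equation}
then (\ref{quot}) converges as $k\to\infty$ through all integers.
\end{itemize}
\end{Theorem}

\pf Take the list in Theorem \ref{compl}, and put $\chi:=\exp a_0$. Then (ii)
holds, and (\ref{quot}) is the $i$-th entry of $\exp z_k$. By Lemma \ref{bdd},
$g_\infty$ has a fixed point, so its orbits are bounded. By Theorem
\ref{known}(iii), Proposition \ref{conv} applies with $p=P(n)$. This proves
(i).

Under (\ref{shift}), the function
$\exp(d\,g_t(z)_i)-\gamma\exp(-d\,v'(t)_i)\exp(dz_i)$ is nondecreasing in $z$.
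Let $t\to\infty$, and put $G:=\exp\circ g_\infty\circ\log$. We find that
$G(x)_i^d-\gamma\chi_i^{-d}x_i^d$ is nondecreasing in $x$ for every $i$. Also,
$G$ is homogeneous and has a fixed point. By Theorem \ref{known}(iv), its
orbits converge in $\R^n_{++}$. So Proposition \ref{conv} applies with $p=1$,
and (iii) follows. \ep

\begin{Remark}\rm
(i) The result of \cite{bgv} gives $\log F^k(x)=ka_0+o(k)$, for a larger class
of maps. For tame maps, Theorem \ref{main} describes all the further terms up
to an error $o(1)$. (ii) When $f$ is piecewise affine, Kohlberg's invariant
half-line \cite{k} shows that $r=0$. Theorem \ref{compl} provides a substitute
for this half-line when $f$ is not piecewise affine. (iii) Akian, Gaubert,
Lemmens and Nussbaum \cite{agln} proved that norm-bounded orbits of continuous
order-preserving subhomogeneous maps on polyhedral cones converge to periodic
orbits. They need no tameness, but their theorem does not describe unbounded
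orbits, or the size of the coordinates which tend to zero.
\end{Remark}

\section{Convergence of the power method without irreducibility}

In this section, we apply Theorem \ref{main} to the following method. For
$F=F_T$, it generates the iterates studied in \cite{nqz,fgh,hhq}.

\begin{Algorithm}\label{algo}(The power method for a map $F$)
\begin{description}
\item[Step 0] Take any $x^{(0)}\in\R^n_{++}$, and set $k:=0$.
\item[Step 1] Set
\[
\alpha_k:=\max_{1\le i\le n}\frac{F(x^{(k)})_i}{x^{(k)}_i},\qquad
x^{(k+1)}:=\frac{F(x^{(k)})}{\one^TF(x^{(k)})}.
\]
\item[Step 2] Increase $k$ by one and return to Step 1.
\end{description}
\end{Algorithm}

We use the same letter $F$ for the extension in Theorem \ref{known}(v).

\begin{Theorem}\label{power}
Suppose that $F$ is tame, order-preserving and homogeneous, and let
$\chi_*:=\max_i\chi_i$. Then there is a nonempty index set $I$, depending only
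on $F$, such that the following results hold for every $x^{(0)}>0$.
\begin{itemize}
\item[(i)] Along each residue class modulo $P=P(n)$, $\{x^{(k)}\}$ converges to
a vector $x^*$ with support $I$, and $F^P(x^*)=\chi_*^Px^*$.
\item[(ii)] If (\ref{shift}) holds, then the whole sequence converges,
$F(x^*)=\chi_*x^*$, and $\alpha_k\to\chi_*$.
\item[(iii)] If $F(y)=\lambda y$ with $y\in\R^n_+\setminus\{0\}$, then
$\lambda\le\chi_*$.
\end{itemize}
In particular, Algorithm \ref{algo} applied to the map $x\mapsto F(x)+x$
always converges to a nonnegative eigenvector of $F$, and its eigenvalue is
the largest one which has a nonnegative eigenvector.
\end{Theorem}

\pf Let $I$ consist of the indices $i$ for which
$(\chi_i,a_{1,i},\ldots,a_{r,i})$ is lexicographically largest. The
denominators in (\ref{quot}) coincide for $i\in I$, and all the others are of
smaller order. So $x^{(k)}$ converges along each residue class to a vector
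with support $I$. Moreover, $N_k:=\one^TF^k(x^{(0)})$ satisfies
$N_{k+P}/N_k\to\chi_*^P$. Since $F^P(x^{(k)})=(N_{k+P}/N_k)x^{(k+P)}$ for
$k\ge1$, (i) follows by continuity.

Under (\ref{shift}), the same argument works with $P$ replaced by $1$. In
addition, $F(x^{(k)})_i/x_i^{(k)}=F^{k+1}(x^{(0)})_i/F^k(x^{(0)})_i\to\chi_i$
for each $i$. This proves (ii). For (iii), scale $y$ so that $y\le x^{(0)}$.
Then $\lambda^ky\le F^k(x^{(0)})$ for all $k$, whence $\lambda\le\chi_*$.
Finally, $F(x)+x$ satisfies (\ref{shift}) with $d=\gamma=1$. \ep

We now return to tensors.

\begin{Definition}
A real tensor $T$ is {\em monotone} if $Tx^{m-1}\le Ty^{m-1}$ whenever
$0\le x\le y$.
\end{Definition}

Nonnegative tensors are monotone, but the converse fails.

\begin{Example}\rm
Let $T$ have order five and dimension two, with both components of $Tx^4$
equal to $x_1^3x_2-x_1^2x_2^2+x_1x_2^3$. The derivative in $x_1$ is
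$x_2(2x_1^2+(x_1-x_2)^2)\ge0$ on $\R^2_+$, and the form is symmetric in $x_1$
and $x_2$. So $T$ is monotone. It has a negative off-diagonal entry, so no
tensor $T+\mu E$ is nonnegative.
\end{Example}

\begin{Corollary}\label{tensor}
Suppose that $T$ is a real tensor and that $T+\mu E$ is monotone for some
$\mu\in\R$. Apply Algorithm \ref{algo} to $F=F_{T+(\mu+1)E}$. Then $x^{(k)}$
converges to a nonnegative eigenvector of $T$ for its largest
$H^+$-eigenvalue $\lambda_*$, and $\alpha_k^{m-1}-\mu-1\to\lambda_*$. If $T$ is
nonnegative, then $\lambda_*=\rho(T)$.
\end{Corollary}

\pf Monotonicity gives $(T+\mu E)x^{m-1}\ge0$ on $\R^n_+$. So $F$ maps
$\R^n_{++}$ into itself. It is semialgebraic, order-preserving and
homogeneous, and it satisfies (\ref{shift}) with $d=m-1$ and $\gamma=1$. A
nonzero $y\ge0$ is an eigenvector of $F$ for $\lambda\ge0$ exactly when it is
an eigenvector of $T$ for $\lambda^{m-1}-\mu-1$, and every $H^+$-eigenvalue of
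$T$ arises in this way. Now apply Theorem \ref{power}. For nonnegative $T$,
$\rho(T)$ is an $H^+$-eigenvalue by \cite[Theorem 2.3]{yy}. \ep

If $\mu E-T$ is monotone for some $\mu$, then Corollary \ref{tensor} applied to
$-T$ finds the {\em smallest} $H^+$-eigenvalue of $T$, together with an
eigenvector.

Our last application concerns Hilbert's metric. Let
$\Sigma=\{x\;|\;\phi_i(x)>0,\ 1\le i\le l\}$ be the nonempty interior of a
bounded convex polytope, where the $\phi_i$ are affine. Put
$\Phi(x):=(\phi_i(x)/\phi_j(x))_{i,j}\in\R^{l^2}_{++}$. Hilbert's metric on
$\Sigma$ is $\|\log\Phi(x)-\log\Phi(y)\|$.

\begin{Corollary}\label{dw}
Suppose that $H:\Sigma\to\Sigma$ is tame and nonexpansive for Hilbert's metric.
Then, for every $x\in\Sigma$, the orbit $H^k(x)$ converges in
$\overline\Sigma$ along each residue class modulo $P(l^2)$.
\end{Corollary}

\pf For $X\in\R^{l^2}_{++}$, define
\[
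F(X)_{ij}:=\inf_{y\in\Sigma}\ \Phi(H(y))_{ij}\,\exp\|\log X-\log\Phi(y)\|.
\]
In logarithmic coordinates, this is McShane's extension of a $1$-Lipschitz
function. So $F$ is Thompson nonexpansive and $F\circ\Phi=\Phi\circ H$. It is
also tame. By Theorem \ref{main}, each ratio $\phi_i/\phi_j$ at $H^k(x)$ has a
limit in $[0,\infty]$ along each residue class. Hence so does each entry of
$\Psi(H^k(x))$, where $\Psi:=(\phi_1,\ldots,\phi_l)/\sum_j\phi_j$. Since
$\Sigma$ is bounded, $\Psi$ is well-defined, continuous and injective on the
compact set $\overline\Sigma$. The result follows. \ep

\begin{Remark}\rm
(i) The convergence theorems for the power method in \cite{fgh,hhq,lins23}
concern maps with a positive eigenvector, which a reducible tensor need not
have \cite{hq}. Theorem \ref{power} needs none, but it gives no linear rate.
Also, the smallest ratio $F(x^{(k)})_i/x_i^{(k)}$ in case (ii) tends to
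$\min_i\chi_i$, so the stopping test of \cite{hhq} does not carry over. (ii)
For an arbitrary Hilbert nonexpansive map of $\Sigma$ without fixed points,
Lins \cite{lins07} proved that the limit points of an orbit lie in a convex
subset of the boundary. Corollary \ref{dw} shows that, for tame maps, there
are only finitely many of them.
\end{Remark}

\section{Examples on the exponents and the assumptions}

In this section, we first show what the exponents in (\ref{law}) can look
like. It suffices to alternate two strictly nonnegative tensors in the manner
of Sinkhorn's iteration, i.e., to take $F=F_S^\sharp\circ F_T$ as in Example
\ref{class}.

\begin{Example}\rm
Let $a,b>0$, $T=\begin{pmatrix}1&a\\0&1\end{pmatrix}$ and
$S=\begin{pmatrix}1&0\\b&1\end{pmatrix}$. One step of $F$ is
\[
x_1^+=x_1+ax_2,\qquad\frac1{x_2^+}=\frac1{x_2}+\frac b{x_1^+}.
\]
The ratio $R=x_1/x_2$ satisfies $R^+=R+a+b$, and $x_1^+=x_1(1+a/R)$. Hence
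$F^k(x)_1\sim c\,k^{a/(a+b)}$ with $c>0$. So the exponents may be irrational,
and they are not determined by the zero patterns and by $\chi$.
\end{Example}

\begin{Example}\label{logs}\rm
Fix $r\ge1$ and let $d_j:=2^{j-1}$, so that $1+d_1+\cdots+d_{j-1}=d_j$. In the
$2r+1$ variables $(w,x_1,\ldots,x_r,y_1,\ldots,y_r)$, consider the map which
fixes $w$ and $y$, and replaces each $x_j$ by
\[
\big(x_j^{d_j}+w\,y_1^{d_1}\cdots y_{j-1}^{d_{j-1}}\big)^{1/d_j}.
\]
The $d_r$-th powers of its components are forms of degree $d_r$ with
nonnegative coefficients. So it equals $F_T$ for a strictly nonnegative tensor
$T$ of order $d_r+1$. Define $S$ in the same way, with $x$ and $y$ exchanged.
Take $w=1$, and put $X_j=x_j^{d_j}$ and $Y_j=y_j^{-d_j}$. One step of $F$ is
\[
X_j^+=X_j+\frac1{Y_1\cdots Y_{j-1}},\qquad
Y_j^+=Y_j+\frac1{X_1^+\cdots X_{j-1}^+}.
\]
Since the partial sums of $\eps_{j-1}(k)$ are asymptotic to $\ell_{j-1}(k)$,
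induction on $j$ gives $X_j\sim Y_j\sim\ell_{j-1}(k)$ after $k$ steps. Thus
$x_j\sim\ell_{j-1}(k)^{1/d_j}$, and all of $a_1,\ldots,a_r$ are nonzero.

Similarly, consider the map of $\R^n_{++}$ with components
$\big(x_j^{d_j}+x_1^{-d_1}\cdots x_{j-1}^{-d_{j-1}}\big)^{1/d_j}$. In
logarithmic coordinates, the gradient of each component is a convex
combination of two vectors of $1$-norm at most one. So this map is Thompson
nonexpansive. Again $x_j\sim\ell_{j-1}(k)^{1/d_j}$, so the bound $r\le n$ in
Theorem \ref{main} is attained.
\end{Example}

Next, we turn to the assumption of tameness. It cannot be weakened to
definability in Theorem \ref{main}: the map $F(x)=\exp\sqrt{1+\log^2x}$ of
$\R_{++}$ is Thompson nonexpansive, and $F^k(1)=e^{\sqrt k}$. With real
analyticity in place of tameness, even Theorem \ref{power} fails.

\begin{Example}\rm
Let
\[
F(x):=\Big(x_1+x_3,\ \ x_2+x_3+\tfrac12x_3\sin\log(1+x_2/x_3),\ \ x_3\Big).
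\]
This map is real analytic and homogeneous on $\R^3_{++}$. Differentiation
gives $\partial F_2/\partial x_2\ge\frac12$ and
$\partial F_2/\partial x_3\ge0$, so (\ref{shift}) holds with $d=1$ and
$\gamma=\frac12$. We have $F^k(\one)=(k+1,y_k,1)$, where
$y_{k+1}-y_k\in[\frac12,\frac32]$. Suppose that the normalized iterates
converge along a residue class. Then $y_k/k$ converges to some $c>0$ along
that class, and hence along all integers. It follows that
\[
\frac{y_k}k=1+\frac1{2k}\int_0^k\sin\log(c\theta)\,d\theta+o(1)
=1+\frac{\sin\log(ck)-\cos\log(ck)}4+o(1).
\]
The right side has no limit, a contradiction.
\end{Example}

\section{Conclusions and remarks}

We have shown that the iterates of every tame order-preserving homogeneous map
of the orthant obey the law (\ref{law}). As a result, the shifted power method
converges for all these maps, and in particular for all tensors which are
monotone after a diagonal shift. The proof uses no block structure. It rests
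on nonexpansiveness and on the fact that a tame family of functions has only
finitely many orders of magnitude.

Two questions are left open. The first is the rate at which the quotient
(\ref{quot}) converges, on which our proof gives no information. The second is
the largest possible $r$ for tame order-preserving homogeneous maps in
dimension $n$. By Example \ref{logs} and Theorem \ref{main}, it lies between
$\lfloor(n-1)/2\rfloor$ and $n-1$.

\end{document}
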